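\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lr}{\check{\lambda}_n}
\newcommand{\tod}{\overset{\mathcal D}{\to}}
\DeclareMathOperator{\tr}{tr}

\title{A Least Squares Proof of Coverage for Total Causal Effects\\ under Structure Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear causal model with equal error variances, observational data identify the causal graph and with it every total effect. Strieder and Drton showed that inverting likelihood ratio tests gives an asymptotically valid confidence set for such an effect when the graph is unknown. Their proof enlarges the alternative, shows that the null hypothesis for each graph is a smooth manifold, and applies the general limit theorem for likelihood ratios. We give an elementary proof that needs none of these steps. When written in terms of the true errors, the residual sum of squares has the same quadratic form in every valid causal ordering. Completing the square bounds the fit under the alternative, and one explicit matrix bounds the fit under the null hypothesis. The two bounds differ by the square of a single sample mean. The argument also gives more: at each fixed parameter, the statistic is asymptotically dominated by a chi-square variable with one degree of freedom, and the errors need not be normal.
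\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62D20, 62H22.

\noindent\textbf{Keywords:} confidence sets, total causal effects, equal error variances, least squares.

\section{Introduction}

Predicting the outcome of an intervention requires some knowledge of which variables cause which. If this knowledge comes from the same data that are used to estimate the effect, then a confidence statement has to allow for errors in the learned graph. Linear models with equal error variances are a natural place to study this problem, because their graph is determined by the observational distribution \cite{PB,LB,CDW}.

For Gaussian models of this type, Strieder and Drton \cite{SD23} construct a confidence set for a total effect by inverting likelihood ratio tests over all causal orderings, extending the bivariate work of \cite{SFHD}. Their main result, \cite[Theorem 4.1]{SD23}, states that the set has asymptotic coverage at least $1-\alpha$. The proof has three stages. The alternative is enlarged to all covariance matrices. A Jacobian calculation shows that the null hypothesis for a fixed ordering is a submanifold. Finally, chi-square limits are obtained from the theory of Wilks and Chernoff \cite{Wilks,Chernoff,Drton}. Most of the analysis is contained in this last citation, which controls a maximum likelihood estimator under nonlinear constraints. The later results on dual likelihood \cite{SD24a} and partial homoscedasticity \cite{SD24b} rely on the same theory, and we know of no other proof of the theorem. Related recent work treats different procedures, such as confidence sets for orderings \cite{WKD} and uniformly valid intervals in the presence of weak edges \cite{Zhao}.

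In this article, we prove the theorem by comparing two sums of squares. The main observation is that, to leading order, fitting any valid causal ordering lowers the residual sum of squares by the sum of the squared sample covariances of the errors. Each pair of errors is counted once, whichever of the two comes first, so the choice among valid orderings has no effect at this order. Fixing the total effect gives back a single square. The only limit theorems needed are the law of large numbers and the central limit theorem for one real-valued average. No manifold appears, and the constrained maximum likelihood estimator is never studied.

Several ingredients are known. The least squares form of the likelihood is used for computation in \cite[Section 5.2]{SD23}, and the reduction to one true ordering is also taken from that paper. The inequality that rules out invalid orderings is due to Loh and B\"uhlmann \cite{LB}. Projecting onto a linearized constraint is the classical idea behind \cite{Wilks,Chernoff}, and least squares estimation of total effects without normality, for given graphical information, is studied by Guo and Perkovi\'c \cite{GP}. We prove everything that we use from these works.

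Section \ref{sec:background} introduces the model, and Section \ref{sec:inversion} expresses the confidence set through least squares. The theorem is stated and proved in Section \ref{sec:coverage}. Section \ref{sec:uniform}, which is not needed for that proof, treats uniformity in the parameters. We conclude in Section \ref{sec:discussion}.

\section{Background}\label{sec:background}

This section fixes the model and the target of inference. Throughout, $d\ge2$ and two distinct nodes $i,j\in\{1,\dots,d\}$ are fixed. We write $e_k$ for the standard basis vectors, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.

\subsection{Linear Models with Equal Error Variances}

Let $\mathcal G(d)$ be the set of complete directed acyclic graphs (DAGs) on $\{1,\dots,d\}$. Each $G\in\mathcal G(d)$ corresponds to a total ordering $<_G$, and the parents of node $k$ are $p(k)=\{l:l<_Gk\}$. Put
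\[
\R^G:=\{B\in\R^{d\times d}: B_{kl}=0 \text{ unless } l<_G k\},
\]
and call a matrix \emph{acyclic} if it lies in some $\R^G$. The set $I+\R^G$ consists of the unit lower triangular matrices for the ordering $<_G$. It is therefore a group, and its elements have determinant one.

The data $X^{(1)},\dots,X^{(n)}$ are independent copies of the solution of
\begin{equation}\label{eq:model}
X=B_0X+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),
\end{equation}
where the acyclic matrix $B_0$ and the variance $\sigma^2>0$ are unknown. Thus $X=A\varepsilon$ with $A:=(I-B_0)^{-1}$. We call $G\in\mathcal G(d)$ \emph{valid} if $B_0\in\R^G$. There may be many valid graphs.

\subsection{Total Effects and Identifiability}

The total causal effect of $X_i$ on $X_j$ is
\[
\psi_0:=\mathcal C(i\to j)=\frac{\mathrm d}{\mathrm dx}\,\mathbb E[X_j\mid \mathrm{do}(X_i=x)]=A_{ji}.
\]
It vanishes if $j<_Gi$ for some valid $G$. Its identifiability is a consequence of the following form of \cite[Theorem 7]{LB}.

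\begin{lemma}\label{lem:ident}
Let $B$ be acyclic and $K=(I-B)A$. Then $\|K\|^2\ge d$, with equality only if $B=B_0$.
\end{lemma}

\begin{proof}
The eigenvalues of $K^TK$ have product one. By the inequality of arithmetic and geometric means, their sum $\|K\|^2$ is at least $d$, and equality forces $K$ to be orthogonal. In that case, use $K=I-B+KB_0$ and go backwards through a valid ordering. If $Ke_l=e_l$ for all $l$ after $k$, then $KB_0e_k=B_0e_k$. Since $B$ and $B_0$ have zero diagonal, this gives $K_{kk}=1$, so the unit vector $Ke_k$ equals $e_k$. Hence $K=I$.
\end{proof}

\section{Confidence Sets via Least Squares}\label{sec:inversion}

We now recall the construction of \cite{SD23} and rewrite its test statistic as a ratio of two sums of squares.

\subsection{Hypotheses and Test Inversion}

For $G\in\mathcal G(d)$ and $\psi\in\R$, let $\mathcal M_\psi(G)$ be the set of positive definite matrices $\Sigma$ whose conditional variances and covariances satisfy
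\[
\Sigma_{k,k|p(k)}=s^2\quad\text{for all }k,\qquad \Sigma_{j,i|p(i)}=\psi s^2,
\]
for some $s^2>0$. The model $\mathcal M$ is the union of these sets over $G$ and $\psi$. With $\hat\Sigma=\frac1n\sum_tX^{(t)}(X^{(t)})^T$, the log-likelihood is $\ell_n(\Sigma)=-\frac n2\{\log\det(2\pi\Sigma)+\tr(\Sigma^{-1}\hat\Sigma)\}$, and the test statistic is
\[
\lr^{(\psi)}(G):=2\Big(\sup_{\Sigma\in\mathcal M}\ell_n(\Sigma)-\sup_{\Sigma\in\mathcal M_\psi(G)}\ell_n(\Sigma)\Big).
\]
Writing $\chi^2_{m,1-\alpha}$ for the $(1-\alpha)$-quantile of $\chi^2_m$, the confidence set is
\begin{equation}\label{eq:C}
C:=\Big\{\psi\in\R:\min_{G:\,i<_Gj}\lr^{(\psi)}(G)\le\chi^2_{d,1-\alpha}\Big\}
\cup\Big\{0:\min_{G:\,j<_Gi}\lr^{(0)}(G)\le\chi^2_{d-1,1-\alpha}\Big\}.
\end{equation}
The minima run over complete DAGs. Admitting further DAGs could only enlarge $C$.

\subsection{Reduction to Sums of Squares}

Regressing each coordinate of $Y\sim N(0,\Sigma)$ on its parents in $G$ gives the unique representation $Y=(I-B)^{-1}\eta$ with $B\in\R^G$ and uncorrelated residuals $\eta_k$. Here $\Sigma_{k,k|p(k)}=\mathrm{Var}(\eta_k)$ and $\Sigma_{j,i|p(i)}=\mathrm{Cov}(Y_j,\eta_i)=[(I-B)^{-1}]_{ji}\mathrm{Var}(\eta_i)$. Consequently,
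\[
\mathcal M_\psi(G)=\big\{s^2(I-B)^{-1}(I-B)^{-T}: s^2>0,\ B\in\R^G,\ [(I-B)^{-1}]_{ji}=\psi\big\}.
\]
At such a matrix, $-\frac2n\ell_n=d\log(2\pi s^2)+R(B)/s^2$, where
\[
R(B):=\tr\big((I-B)\hat\Sigma(I-B)^T\big).
\]
We work on the event that $\hat\Sigma$ is positive definite, whose probability tends to one. The best variance for a given $B$ is then $s^2=R(B)/d$. Let $R_*$ be the infimum of $R$ over all acyclic matrices, and let $R_\psi(G)$ be its infimum over those $B\in\R^G$ that have total effect $\psi$. We obtain
\begin{equation}\label{eq:profile}
\lr^{(\psi)}(G)=nd\log\frac{R_\psi(G)}{R_*}\le\frac{d}{R_*}\;n\big(R_\psi(G)-R_*\big).
\end{equation}

\section{Coverage of Total Causal Effects}\label{sec:coverage}

In this section, we deduce the main theorem of \cite{SD23} from a bound on the statistic of one valid graph, and then prove that bound.

\begin{theorem}[{Strieder and Drton \cite[Theorem 4.1]{SD23}}]\label{thm:main}
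Let $\alpha\in(0,1)$. For every acyclic $B_0$ and every $\sigma^2>0$, the set $C$ in \eqref{eq:C} satisfies
\[
\liminf_{n\to\infty}P\big(\mathcal C(i\to j)\in C\big)\ge1-\alpha .
\]
\end{theorem}

\begin{remark}\label{rem:general}
The valid ordering need not be unique, and effects along different paths may cancel. Moreover, the proof below does not use normality. It applies whenever $\varepsilon_1,\dots,\varepsilon_d$ are independent with mean zero and common variance $\sigma^2\in(0,\infty)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a valid $G$ and apply Lemma \ref{lem:bound} below. If $i<_Gj$, then $\psi_0\notin C$ implies $\lr^{(\psi_0)}(G)>\chi^2_{d,1-\alpha}$, so that
\[
\limsup_{n\to\infty}P(\psi_0\notin C)\le P\big(\chi^2_1\ge\chi^2_{d,1-\alpha}\big)\le\alpha .
\]
If $j<_Gi$, then $\psi_0=0$ and $P(0\notin C)\le P\big(\lr^{(0)}(G)>\chi^2_{d-1,1-\alpha}\big)\to0$.
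\end{proof}

In view of \eqref{eq:profile}, the required bound will follow from a lower bound on $R_*$ and an upper bound on $R_{\psi_0}(G)$. For the latter, it is enough to exhibit one matrix with the correct total effect.

\begin{lemma}\label{lem:bound}
Let $G$ be valid. Then $\lr^{(\psi_0)}(G)\le Z_n^2+o_P(1)$, where $Z_n\tod N(0,1)$ if $i<_Gj$, and $Z_n=0$ if $j<_Gi$.
\end{lemma}

\begin{proof}
The statistic is invariant under a common rescaling of the variables, so let $\sigma=1$. Put
\[
S:=\frac1n\sum_{t=1}^n\varepsilon^{(t)}(\varepsilon^{(t)})^T,\qquad q:=\sum_{k<l}S_{kl}^2,
\]
and let $\mu$ be the smallest eigenvalue of $S$. By the law of large numbers, $S\to I$ and $\mu\to1$ in probability. Also $q=O_P(1/n)$, since $\mathbb E[S_{kl}^2]=1/n$ for $k\ne l$. For $H\in\mathcal G(d)$, let $S_H\in\R^H$ be obtained from $S$ by keeping only the entries $S_{kl}$ with $l<_Hk$. Because $S$ is symmetric,
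\[
\|S_H\|^2=q\quad\text{for every }H.
\]
As $\hat\Sigma=ASA^T$, we have $R(B)=\tr(KSK^T)$ with $K=(I-B)A$. If $H$ is valid and $B\in\R^H$, then $K=I-N$ with $N\in\R^H$, and hence
\begin{equation}\label{eq:quadratic}
R(B)=\tr S-2\langle N,S_H\rangle+\tr(NSN^T).
\end{equation}

\emph{Lower bound.} Let $B\in\R^H$. If $H$ is valid, completing the square in \eqref{eq:quadratic} gives
\[
R(B)\ge\tr S-2\sqrt q\,\|N\|+\mu\|N\|^2\ge\tr S-q/\mu .
\]
If $H$ is not valid, let $\kappa_H$ be the minimum of $\|K\|^2$ over the affine space $(I-\R^H)A$. This minimum is attained, so $\kappa_H>d$ by Lemma \ref{lem:ident}. Then $R(B)\ge\mu\kappa_H$, and $\mu\kappa_H>\tr S$ with probability tending to one. There are finitely many $H$, so
\begin{equation}\label{eq:lower}
R_*\ge\tr S-q+o_P(1/n).
\end{equation}

\emph{Upper bound.} Let $v_k=A_{jk}$ for $i<_Gk$, and $v_k=0$ otherwise. Then $(AT)_{ji}=v^TTe_i$ for all $T\in\R^G$. If $i<_Gj$, then $v_j=1$, and we put $a=v/\|v\|$. If $j<_Gi$, then $v=0$, and we put $a=0$. Remove from $S_G$ its component along $ae_i^T$:
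\[
z:=a^TSe_i=\langle S_G,ae_i^T\rangle,\qquad T:=S_G-z\,ae_i^T\in\R^G .
\]
Then $(AT)_{ji}=0$, $\|T\|^2\le q$ and $\|T-S_G\|^2=z^2$. Define $B\in\R^G$ by
\[
(I-B)^{-1}=A(I+T).
\]
Its total effect is exactly $A_{ji}=\psi_0$. For this $B$ we have $N=I-(I+T)^{-1}=T-T^2+\cdots$, so $\|N-T\|\le2q$ once $q\le1/4$. Inserting this in \eqref{eq:quadratic} yields
\begin{equation}\label{eq:upper}
\begin{aligned}
R_{\psi_0}(G)\le R(B)&=\tr S-2\langle T,S_G\rangle+\|T\|^2+O\big(q^{3/2}+q\|S-I\|\big)\\
&=\tr S-q+z^2+o_P(1/n),
\end{aligned}
\end{equation}
where the implied constant is absolute.

\emph{Comparison.} Since $\mu d\le R_*\le R(B_0)=\tr S$, we have $d/R_*\to1$ in probability. As $nz^2\le nq=O_P(1)$, it follows from \eqref{eq:profile}, \eqref{eq:lower} and \eqref{eq:upper} that $\lr^{(\psi_0)}(G)\le Z_n^2+o_P(1)$, with
\[
Z_n:=\sqrt n\,z=\frac1{\sqrt n}\sum_{t=1}^n\big(a^T\varepsilon^{(t)}\big)\,\varepsilon_i^{(t)} .
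\]
Because $a_i=0$, the two factors in each summand are independent. The summands therefore have mean zero and variance $\|a\|^2$, and the central limit theorem completes the proof.
\end{proof}

\section{Uniformity and Degrees of Freedom}\label{sec:uniform}

Lemma \ref{lem:bound} shows that Theorem \ref{thm:main} remains true if the two critical values in \eqref{eq:C} are replaced by $\chi^2_{1,1-\alpha}$ and by any positive constant. In this section, we explain what the additional $d-1$ degrees of freedom achieve. They matter when the parameter varies with $n$, because the gap $\kappa_H-d$ may then tend to zero.

\begin{example}\label{ex:weak}
Let $X_1=\varepsilon_1$ and $X_2=\beta X_1+\varepsilon_2$, with standard normal errors and $\beta=n^{-1/4}$. Take $(i,j)=(1,2)$, and let $G$ be the graph $1\to2$. Then $R_\beta(G)=\tr S$ exceeds the minimum of $R$ over $\R^G$ by $S_{12}^2/S_{11}$. The minima of $R$ for $G$ and for its reversal are $\tr\hat\Sigma-\hat\Sigma_{12}^2/\hat\Sigma_{11}$ and $\tr\hat\Sigma-\hat\Sigma_{12}^2/\hat\Sigma_{22}$. Hence
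\[
R_\beta(G)-R_*=\frac{S_{12}^2}{S_{11}}+\frac{\hat\Sigma_{12}^2}{\hat\Sigma_{11}\hat\Sigma_{22}}\max\big(\hat\Sigma_{11}-\hat\Sigma_{22},0\big).
\]
Here $\sqrt n\,\hat\Sigma_{12}^2\to1$ in probability, and $\sqrt n(\hat\Sigma_{11}-\hat\Sigma_{22})=\sqrt n(S_{11}-S_{22})-1+o_P(1)$. Thus $\lr^{(\beta)}(G)\tod Z^2+\max(W,0)$ with independent $Z\sim N(0,1)$ and $W\sim N(-1,4)$. The critical value $\chi^2_{1,1-\alpha}$ therefore undercovers along this sequence. For the role of the rate $n^{-1/4}$ in distinguishing models that meet tangentially, see Evans \cite{Evans}.
\end{example}

With the original critical values, no such sequence exists. To see this, we only have to replace \eqref{eq:lower} by a bound that does not involve $B_0$.

\begin{proposition}\label{prop:uniform}
In the Gaussian model \eqref{eq:model}, the set $C$ in \eqref{eq:C} satisfies
\[
\liminf_{n\to\infty}\ \inf_{B_0,\sigma^2}P\big(\mathcal C(i\to j)\in C\big)\ge1-\alpha,
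\]
where the infimum is over all acyclic $B_0$ and all $\sigma^2>0$.
\end{proposition}

\begin{proof}
We keep the notation of the proof of Lemma \ref{lem:bound}, with $\sigma=1$, and let $B_0$ depend on $n$ in an arbitrary way. It suffices to consider subsequences along which one graph $G$ is always valid and the vector $a$ converges to some $a_\infty$. The law of $S$ does not depend on $B_0$, so \eqref{eq:upper} and $d/R_*\to1$ still hold.

Let $m=\tr S/d$. The eigenvalues of $S/m-I$ sum to zero and are $O_P(n^{-1/2})$. Hence $\log\det(S/m)=-\frac12\|S/m-I\|^2+o_P(1/n)$. Since $\det(KSK^T)=\det S$ for every acyclic $B$, the inequality of arithmetic and geometric means gives
\[
R_*\ge d(\det S)^{1/d}=\tr S-q-\frac12\sum_{k=1}^d(S_{kk}-m)^2+o_P(1/n).
\]
Together with \eqref{eq:profile} and \eqref{eq:upper}, this yields
\[
\lr^{(\psi_0)}(G)\le n\,(a_\infty^TSe_i)^2+\frac n2\sum_{k=1}^d(S_{kk}-m)^2+o_P(1).
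\]
The variables $(a_\infty^T\varepsilon)\varepsilon_i$ and $(\varepsilon_k^2-1)/\sqrt2$, $k=1,\dots,d$, are centered and uncorrelated. The first has variance $\|a_\infty\|^2$, and the others have variance one. By the multivariate central limit theorem, the right-hand side converges in distribution to $\chi^2_d$ if $i<_Gj$, and to $\chi^2_{d-1}$ if $j<_Gi$. These limits match the critical values in \eqref{eq:C}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The obstacle to a direct analysis of the likelihood ratio is that the alternative $\mathcal M$ is a union of intersecting models. The proof in \cite{SD23} avoids this union by enlarging it. In the coordinates of the true errors, no enlargement is needed: the identity $\|S_H\|^2=q$ gives one lower bound for all models that contain the true distribution. The constraint on the total effect, which is polynomial in the edge weights, is linear in $(I-B)^{-1}$ and can be met exactly by removing one component of $S_G$.

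The diagonal of $S$ contributes the same term $\tr S$ to \eqref{eq:lower} and \eqref{eq:upper}, and so it cancels. This is why Theorem \ref{thm:main} requires neither normality nor fourth moments. The fluctuations of the diagonal reappear in Proposition \ref{prop:uniform}, where they account for the remaining $d-1$ degrees of freedom. Example \ref{ex:weak} shows that some allowance of this kind is necessary for uniform coverage. We have not determined the smallest critical values that provide it.

\end{document}
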